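\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ls}{\Lambda^{\star}_{\cP}}
\newcommand{\Lh}{\widehat{\Lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{How many fractional powers does a radial link need?\\
Exact sieve bias and a dipping learning curve for Student-$t$ classes}
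\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zabolotnii (2026) classifies elliptical data by logistic regression on $m$
fractional powers of the two Mahalanobis radii, and justifies the method by sending
first the sample size $n$ and then $m$ to infinity. We ask how much error is left
after the first limit, and whether that limit is the best the method can do. For two
Student-$t_\nu$ classes in $\reals^d$ with non-proportional scatter matrices, the
excess logistic risk and the squared posterior error of the population fit have
exact order $m^{-(d+\nu)}(\log m)^{(d+\nu)/2-2}$. Any $m$ powers from a fixed compact
range of integrable exponents attain this order, and no $m$ real powers give a
smaller order of excess logistic risk. For generic parameters with a non-trivial
Bayes rule, the excess error rate is $m^{-(d+\nu)+o(1)}$, even when the sieve
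contains a Bayes classifier. Finite samples do far better. With estimated means and
covariances and $\nu>4$, the same estimator has errors at most $e^{-\sqrt m/C}$ at
$n=\lfloor e^{\sqrt m/8}\rfloor$. Its learning curve therefore dips below its own
limit by a factor larger than every power of $m$.
\end{abstract}

\noindent\textbf{Highlights:}
\begin{itemize}
\item The sieve bias for Student-$t$ classes is determined up to constants
\item Tuning the powers cannot improve the order of the logistic bias
\item The logistic fit has an error floor although the sieve contains a Bayes rule
\item A finite sample beats an infinite one by a super-polynomial factor
\end{itemize}

\section{Introduction}
\label{sec:intro}

The log-odds of two elliptical classes are a sum of two univariate functions, one of
each squared Mahalanobis radius $D_c^2$ \citep{ghosh2025}. \citet{zab2026} models
these radial links by linear combinations of $m$ powers $(D_c^2)^p$ and fits the
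coefficients by logistic regression. At fixed $m$ the estimator converges to the
population minimizer of the logistic risk. Under a closure hypothesis, that minimizer
becomes Bayes-optimal as $m$ grows. No rate in $m$ is given, and the leading example,
the Student-$t$ link, is examined numerically. So \emph{how many powers does the
Student-$t$ link need}, and does it matter which powers are used?

The choice of powers matters little. The answer depends instead on the sample size,
and in an unexpected direction. With unlimited data the error is of order
\begin{equation}
\label{eq:rate}
r_m=m^{-(d+\nu)}\,(\log m)^{(d+\nu)/2-2},
\end{equation}
so accuracy $\delta$ costs about $\delta^{-1/(d+\nu)}$ powers. With a suitable finite
sample, $O(\log^2(1/\delta))$ powers are enough.

The mechanism is visible in the log-radius $u$. There the link is a multiple of
$\log(1+e^u)$, whose Fourier content at frequency $\xi$ has size $e^{-\pi\xi}/\xi$,
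and a power of the radius is a real exponential $e^{pu}$. A sum of $m$ real
exponentials can oscillate quickly near the origin only by being huge far from it. The
population logistic risk charges for these tails, which limits the usable frequencies
to order $\log m$. A sample of size $n$ sees only $|u|\lesssim\log n$, and on that
window frequencies of order $m/\log n$ are available.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(C1)}] \emph{Exact bias.} The population fit has excess logistic risk
and squared posterior error of order $r_m$, for every $\nu>0$. The logistic lower
bound holds for all sets of $m$ real powers (Theorem~\ref{thm:bias}).
\item[\textbf{(C2)}] \emph{Error rate.} For generic parameters with a non-trivial
Bayes rule, its excess misclassification risk lies between constant multiples of
$r_m$ and $r_m\log^2m$ (Theorem~\ref{thm:class}).
\item[\textbf{(C3)}] \emph{Finite samples.} The smallest posterior error available in
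the sieve is $\exp\{-\Theta(\sqrt m)\}$ (Proposition~\ref{prop:best}). The plug-in
estimator reaches this scale at a finite $n$, and then returns to the polynomial level
as $n\to\infty$ (Theorem~\ref{thm:finite} and Corollary~\ref{cor:dip}).
\end{enumerate}

\section{Background and related work}

\subsection{Radial links and fractional powers}
Regression on a few real powers of a covariate is the fractional-polynomial method of
\citet{royston1994}. For Mahalanobis radii, the closest results are Theorems~5 and~6 of
\citet{zab2026}. They bound the logistic bias by the squared $L^2$ distance from the
log-odds to the sieve, and assume that this distance tends to zero. We show after
Theorem~\ref{thm:bias} that this route can deliver at most half of the true exponent.
That Student-$t$ (Pearson type~VII) classes have a quadric Bayes boundary goes back to
\citet{cooper1963}.

\subsection{Weighted approximation}
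The log-radius of a Student-$t$ vector has two exponential tails, which is the critical
case of Bernstein's weighted approximation problem. Under the weight $e^{-|u|}$,
polynomials approximate Lipschitz functions only at a logarithmic rate
\citep{freud1978,lubinsky2006,bizeul2025}. For the Cauchy kernel,
\citet{mergelyan1960} and \citet{kononova2020} show that the logarithm of the weighted
error at degree $m$ is of order $-\log m$; their general estimates leave the exponent
undetermined. Those works concern polynomials and $L^p$ norms. Here the exponents are
free, and the loss is quadratic for small errors and linear for large ones. Both
regimes of the loss contribute to \eqref{eq:rate}.

We borrow two ideas. One is duality with Blaschke products, classical in M\"untz
approximation \citep{borwein1995}. The other is the conformal mapping of a strip of
Laplace transforms, used by \citet{bizeul2025}. The new step is to work on two nested
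strips at once, one for each regime of the loss.

\subsection{Learning curves}
A learning curve \emph{dips} if its best value occurs at a finite sample size
\citep{loog2012}. A surrogate loss is a known cause \citep{bendavid2012};
\citet{loog2022} survey constructed examples and empirical observations. We are not
aware of an earlier result that quantifies a dip for a consistent sieve method in a
standard parametric model.

\section{The log-radius framework}
\label{sec:framework}

\subsection{Setup}
Class $c\in\{0,1\}$ has prior $\pi_c>0$ and density proportional to
$|\Sigma_c|^{-1/2}(1+D_c^2/\nu)^{-(d+\nu)/2}$, where $\nu>0$ and
$D_c^2=(\bx-\bmu_c)^{\T}\Sigma_c^{-1}(\bx-\bmu_c)$. \emph{Throughout, $\Sigma_1$ is not
a scalar multiple of $\Sigma_0$}; in particular $d\ge2$. Put
\[
a=\tfrac d2,\quad b=\tfrac\nu2,\quad A=a+b,\quad u_c=\log(D_c^2/\nu),\quad
F(u)=\log(1+e^u),\quad w(u)=\min(e^{au},e^{-bu}).
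\]
The log-odds are
\begin{equation}
\label{eq:llr}
\Lambda=A\{F(u_0)-F(u_1)+\log\kappa\},\qquad
\kappa^{A}=\frac{\pi_1|\Sigma_0|^{1/2}}{\pi_0|\Sigma_1|^{1/2}},
\end{equation}
and the posterior is $\eta=\sigma(\Lambda)$, with $\sigma(t)=1/(1+e^{-t})$. The function
$\Lambda$ is bounded, so both class densities are comparable to the density of the
mixture $P_{\bx}$. Within class $c$, $u_c$ has density proportional to
$e^{au}(1+e^u)^{-A}$. Under $P_{\bx}$ its density is therefore comparable to $w$.

For a set $\cP$ of $m$ non-zero real numbers let
\[
\cH(\cP)=\operatorname{span}\{e^{pu}:p\in\cP\cup\{0\}\},\qquad
\cS(\cP)=\{h_0(u_0)-h_1(u_1):h_0,h_1\in\cH(\cP)\}.
\]
This is the sieve spanned by $1$ and the powers $(D_c^2)^p$. Such a power is integrable
exactly when $-a<p<b$. Fix a compact interval $I\subset(-a,b)$ and call $\cP$
\emph{regular} if at least half of its elements lie in $I$. Long initial segments of a
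sequence of powers tending to $0$, as in \citet{zab2026}, are regular when $I$ is a
neighbourhood of $0$.

Let $L(f)=\E\{\log(1+e^{f(\bx)})-yf(\bx)\}$ be the logistic risk, where $y$ is the label.
We measure a score $f$ by
\[
\cE_L(f)=L(f)-L(\Lambda),\quad
\cE_\eta(f)=\E\{\sigma(f)-\eta\}^2,\quad
\cE_R(f)=\E\bigl[|2\eta-1|\,\mathbf 1\{\sign f\ne\sign\Lambda\}\bigr].
\]
The last is the excess misclassification risk, and $\cE_R\le2\cE_\eta^{1/2}$
\citep[Thm.~2.2]{devroye1996}. Because $\Lambda$ is bounded,
\begin{equation}
\label{eq:loss}
\cE_L(f)\asymp\E\rho(f-\Lambda),\quad\rho(t)=\min(t^2,|t|),\qquad
\cE_\eta(f)\asymp\E\min\{(f-\Lambda)^2,1\}.
\end{equation}
Thus $L$ is infinite off $L^1(P_{\bx})$, and is strictly convex and coercive on
$\cS(\cP)\cap L^1(P_{\bx})$. Its unique minimizer $\Ls$ over $\cS(\cP)$ is the
\emph{population fit}.

All statements are for sufficiently large $m$. The positive constants $C,c'$, and those
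in $\lesssim$ and $\asymp$, may depend on the model and on the stated range of powers.
They never depend on $m$, $n$ or $\cP$. We write
\[
\Omega=\frac A\pi\log\frac{m}{\sqrt{\log m}},\qquad
\eps=\frac{e^{-\pi\Omega}}{\Omega},\qquad\text{so that }\eps^2\asymp r_m .
\]
For a measure or a density $\tau$ let $\widehat\tau(p)=\int e^{pu}\,d\tau(u)$, with
$p=\lambda+i\omega$. Since $\int F(u)e^{-pu}\,du=\pi/(p\sin\pi p)$ for $0<\re p<1$,
Mellin inversion gives, for fixed $\alpha\in(0,1)$ and
$\int e^{\alpha u}\,d|\tau|<\infty$,
\begin{equation}
\label{eq:mellin}
\Bigl|\int F\,d\tau\Bigr|\lesssim
\int|\widehat\tau(\alpha+i\omega)|\,\frac{e^{-\pi|\omega|}}{1+|\omega|}\,d\omega .
\end{equation}

\subsection{Separating the two radii}
Errors in the two links cannot cancel, apart from a common constant.

\begin{lemma}[Separation]
\label{lem:sep}
Let $\varrho(t)$ be one of $\rho(t)$, $\min(t^2,1)$ and $t^2$. For measurable
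$e_0,e_1:\reals\to\reals$ there is a constant $k$ such that
\[
\int\varrho(e_c-k)\,w\,du\lesssim\E\varrho\{e_0(u_0)-e_1(u_1)\},\qquad c=0,1.
\]
\end{lemma}
\begin{proof}
We may take expectations under class $0$ and assume that the right side is finite.
Write $\bx=\bmu_0+s\Sigma_0^{1/2}\theta$, where $s^2=\nu e^{u_0}$ and $\theta$ is uniform
on the sphere and independent of $s$. Then
\begin{equation}
\label{eq:polar}
D_1^2=D_1^2(\bmu_0)+2s\,\bm v^{\T}\theta+s^2\theta^{\T}W\theta
\end{equation}
for a fixed vector $\bm v$ and the non-scalar matrix
$W=\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}$. The polynomials
$(2s\bm v^{\T}\theta+s^2\theta^{\T}W\theta)/(s\|\bm v\|+s^2)$, $s>0$, have compact
closure. No member of the closure is constant on the sphere, since it either has a
non-zero odd part or equals $\theta^{\T}W\theta$.

The law of a polynomial of degree at most two that is non-constant on the sphere depends
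continuously, in total variation, on its coefficients. Indeed, off a set of small measure
the polynomial is a local coordinate, and one changes variables. Let $\Pi_u$ be the law of
$u_1$ given $u_0=u$. Multiplying $s$ by a factor near $1$, with the denominator held
fixed, changes the above coefficients uniformly little. Hence there is $\ell>0$ such that
$\Pi_u\wedge\Pi_{u'}$ has mass at least $\frac12$ whenever $|u-u'|\le2\ell$.

Let $H(u)=\int\varrho\{e_0(u)-e_1\}\,d\Pi_u$. The function $\sqrt\varrho$ is subadditive,
so integration against $\Pi_u\wedge\Pi_{u'}$ gives
\[
\varrho\{e_0(u)-e_0(u')\}\le4\{H(u)+H(u')\}\qquad(|u-u'|\le2\ell).
\]
Let $H_j$ be the mean of $H$ on the cell $[j\ell,(j+1)\ell)$. Pick $\bar u_j$ in that cell
with $H(\bar u_j)\le H_j$, and set $k=e_0(\bar u_0)$. For $u$ in cell $j$, chaining gives
\[
\varrho\{e_0(u)-k\}\lesssim H(u)+
\Bigl(\sum_{i\text{ between }0\text{ and }j}\sqrt{H_i}\Bigr)^2 .
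\]
The weights $w(j\ell)$ decay geometrically in both directions. By Young's convolution
inequality, $\int\varrho(e_0-k)w\lesssim\sum_jw(j\ell)H_j\asymp\int Hw$. This is the claim
for $c=0$. For $c=1$ use
$\varrho(e_1-k)\le2\varrho(e_1-e_0)+2\varrho(e_0-k)$.
\end{proof}

Consequently, for each choice of $\varrho$, every $f\in\cS(\cP)$ has a representation
\begin{equation}
\label{eq:normal}
f-\Lambda=A\{e_0(u_0)-e_1(u_1)\},\quad e_c=h_c-F,\quad h_c\in\cH(\cP),\quad
\int\varrho(e_c)\,w\lesssim\E\varrho(f-\Lambda).
\end{equation}

\section{Bias and error rate of the population fit}
\label{sec:population}

We use the \emph{outer strip} $-a\le\re p\le b$ and the \emph{inner strip}
$-a/2\le\re p\le b/2$. Their centres are $p_0=(b-a)/2$ and $p_0/2$. In this section
$\alpha=\min(1/2,b/4)$, and $\|\tau\|_*^2=\int|\tau|^2/w$. The next two lemmas show that
the sieve resolves frequencies up to $\Omega+O(1)$ and no further.

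\subsection{Frequencies the sieve resolves}
\begin{lemma}[Annihilators]
\label{lem:upper}
Let $\tau$ be a real function with $|\tau|\le w$ such that $\widehat\tau$ vanishes at $m$
distinct points of $I$. Then $|\int F\tau|\lesssim\eps(\|\tau\|_*+\eps^2)$.
\end{lemma}
\begin{proof}
\emph{Outer strip.} Shrink it by $1/\log m$ on each side, to width $A'=A-2/\log m$. There
$|\widehat\tau|\le2\log m$. The map $\zeta=\exp\{i\pi(p-p_0)/A'\}$ sends this strip to the
right half-plane. The $m$ zeros go to points with $|\zeta_j|=1$ and $\re\zeta_j\ge c'$. On
the inner strip $\re\zeta\ge c'|\zeta|$, so
\[
\Bigl|\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}\Bigr|^2
=1-\frac{4\re\zeta\,\re\zeta_j}{|\zeta+\bar\zeta_j|^2}\le1-c'e^{-\pi|\omega|/A'}.
\]
Dividing out these Blaschke factors gives
$|\widehat\tau(p)|\le2\log m\,\exp(-c'me^{-\pi|\omega|/A'})$ on the inner strip. Let
$\Omega_1=(A/\pi)\log\{m/(C_1\log m)\}$ and $N=3A+2$. Since $(1/A'-1/A)\log m$ is bounded,
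a large constant $C_1$ ensures that
\begin{equation}
\label{eq:low}
|\widehat\tau(p)|\le m^{-N}\qquad\text{on the inner strip for }|\omega|\le\Omega_1+1 .
\end{equation}

\emph{Inner strip.} On its part $\omega\ge\Omega_1$ define
\[
\tilde\zeta(p)=\exp\{2\pi i(p-p_0/2-i\Omega_1)/A\},\qquad
Z(p)=\widehat\tau(p)\exp\{\tilde\zeta(p)\log m\}.
\]
Here $|\tilde\zeta|\le1$, so $Z$ is bounded, and $|Z|\le m^{1-N}\le\eps^2$ on the base
$\omega=\Omega_1$. On the two vertical sides $\tilde\zeta$ is purely imaginary, so
$|Z|=|\widehat\tau|$. By Plancherel's theorem the $L^2$ norm of $Z$ on each side is at most
$\sqrt{2\pi}\|\tau\|_*$. Cauchy's formula now gives
$|Z(\alpha+i\omega)|\lesssim\|\tau\|_*+\eps^2$ for $\omega\ge\Omega_1+1$. On the line
$\re p=\alpha$ we have $\re\tilde\zeta\ge c'|\tilde\zeta|$, and
$|\tilde\zeta|\log m=C_1^{-2}e^{2\pi(\Omega-\omega)/A}$. Hence
\[
|\widehat\tau(\alpha+i\omega)|\lesssim(\|\tau\|_*+\eps^2)
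\exp\{-c'e^{2\pi(\Omega-\omega)/A}\}\qquad(\omega\ge\Omega_1+1).
\]
Negative $\omega$ follow by conjugation. Insert this bound and \eqref{eq:low} in
\eqref{eq:mellin}. The result is
$O\{m^{-N}+(\|\tau\|_*+\eps^2)e^{-\pi\Omega}/\Omega_1\}$, which proves the lemma because
$m^{-N}\le\eps^3$ and $\Omega_1\asymp\Omega$.
\end{proof}

\subsection{Frequencies no choice of powers resolves}
Let $G(u)=e^{-u^2}$ and $V_h(\xi)=\int h(u)G(u)e^{-i\xi u}\,du$. The function $F$ is
analytic off the slits $\{it:|t|\ge\pi\}$, and it jumps by $2\pi i$, up to sign, across
$\{-it:\pi<t<3\pi\}$. Moving the contour to $\im u=-2\pi$ around the slit gives
$V_F(\xi)=\pm2\pi\int_\pi^{2\pi}e^{t^2-\xi t}\,dt+O(e^{-2\pi\xi})$. Therefore
\begin{equation}
\label{eq:VF}
V_F(\xi)\sim c_*e^{-\pi\xi}/\xi\quad(\xi\to\infty),\qquad c_*\ne0 .
\end{equation}

\begin{lemma}[Spectral cutoff]
\label{lem:cutoff}
Let $\cP$ be any set of $m$ real powers, $h\in\cH(\cP)$ and $e=h-F$. Suppose that
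$\delta^2:=\int\rho(e)w\le C_0\eps^2$. Then, with constants that may depend on $C_0$,
\[
|V_e(\xi)|\lesssim\delta\quad(\xi\in\reals),\qquad
|V_h(\Omega+s)|\lesssim\eps\,e^{-2\pi s}\quad(s\ge0).
\]
\end{lemma}
\begin{proof}
Splitting according to whether $|e|\le1$ shows that, for any function $\psi$,
\begin{equation}
\label{eq:holder}
\int|e\psi|\le\delta\|\psi\|_*+\delta^2\sup|\psi|/w .
\end{equation}
The choice $\psi=G$ gives the first claim. Also $\int|h|w<\infty$, so every exponent that
occurs in $h$ lies in $(-a,b)$.

\emph{A multiplier vanishing at these exponents.} Let $\zeta=\exp\{i\pi(p-p_0)/A\}$. The
exponents of $h$ go to at most $m+1$ points $\zeta_j$ with $|\zeta_j|=1$ and
$\re\zeta_j>0$. Append copies of $1$ until $M:=\sum_j\re\zeta_j$ lies in $[m+1,m+2)$. Let
$K=\beta\log m$, with $\beta>0$ chosen below, and $\vartheta=e^{i\pi p_0/A}$. Define
\[
B(\zeta)=\prod_j\frac{1-\zeta\bar\zeta_j}{1+\zeta\zeta_j},\qquad
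\Phi(p)=B(\zeta)\exp\Bigl(\frac{2M\zeta}{1+\vartheta M\zeta/K}\Bigr).
\]
Since $\re\vartheta>0$, we have $|1+\vartheta z|\ge c'(1+|z|)$ for $\re z\ge0$. Thus $\Phi$
is analytic on the outer strip and $|\Phi|\le m^{C_2\beta}$ there, where $C_2$ depends only
on $a$ and $b$. Fix an integer $k\ge A$ and choose $\beta$ so that $C_2\beta k\le A/2$. Put
$t=M^2|\zeta|^2/K\asymp e^{2\pi(\Omega-\omega)/A}$. We claim that
\begin{equation}
\label{eq:Phi}
|1-\Phi|\lesssim t\ \text{ on the inner strip},\qquad
|1-\Phi|\lesssim m^{C_2\beta}t\ \text{ on the outer strip}.
\end{equation}
Each factor of $B$ equals $1-2\zeta\re\zeta_j/(1+\zeta\zeta_j)$. For $|\zeta|\le M^{-1/2}$
this gives $\log B=-2M\zeta+O(M|\zeta|^2)$, and so
\begin{equation}
\label{eq:logPhi}
\log\Phi=-2\Bigl(\frac{K}{\vartheta M^2\zeta^2}+\frac1{M\zeta}\Bigr)^{-1}+O(M|\zeta|^2).
\end{equation}
Both terms are $O(t)$. This proves \eqref{eq:Phi} for $t\le1$, since $t\le1$ forces
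$|\zeta|\le M^{-1/2}$. For $t>1$ the outer bound is immediate. On the inner strip,
$\arg(\vartheta\zeta^2)=2\pi(\lambda-p_0/2)/A$ lies in $[-\pi/2,\pi/2]$. The bracket in
\eqref{eq:logPhi} then has non-negative real part, and $|\Phi|\lesssim1$ for
$|\zeta|\le M^{-1/2}$. For larger $|\zeta|$ we have $t\ge M/K\ge m^{C_2\beta}$. This proves
\eqref{eq:Phi}.

\emph{A test function.} Let $\xi=\Omega+s$ and recall that
$\widehat G(p)=\sqrt\pi e^{p^2/4}$. Set
\[
\Psi(p)=\{1-\Phi(p)\}^k\,\widehat G(p-i\xi),\qquad
\psi(u)=\frac1{2\pi}\int\Psi(\lambda+i\omega)e^{-(\lambda+i\omega)u}\,d\omega .
\]
The integral is independent of $\lambda\in[-a,b]$, and $\widehat\psi=\Psi$ in the interior
of the outer strip. By \eqref{eq:Phi},
\[
|\Psi(p)|\lesssim e^{2\pi k(\Omega-\omega)/A}e^{-(\omega-\xi)^2/4}
\lesssim e^{-2\pi s}e^{-(\omega-\xi)^2/8}
\]
on the inner strip. On the outer strip the same bound holds with an extra factor
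$m^{A/2}\le1/\eps$. Plancherel's theorem on $\lambda=-a/2$ and $\lambda=b/2$, the choices
$\lambda=-a$ and $\lambda=b$, and \eqref{eq:mellin} give, respectively,
\[
\|\psi\|_*\lesssim e^{-2\pi s},\qquad
\sup|\psi|/w\lesssim e^{-2\pi s}/\eps,\qquad
\Bigl|\int F\psi\Bigr|\lesssim\eps\,e^{-2\pi s}.
\]
At each exponent $p$ of $h$ we have $\Phi(p)=0$, so
$\widehat\psi(p)=\widehat G(p-i\xi)$. Hence $V_h(\xi)=\int h\psi=\int e\psi+\int F\psi$,
and \eqref{eq:holder} completes the proof.
\end{proof}

Under the hypothesis of Lemma~\ref{lem:cutoff}, \eqref{eq:VF} yields
\begin{equation}
\label{eq:profile}
|V_e(\xi)|\lesssim\eps\min\{1,e^{-\pi(|\xi|-\Omega)}\},\qquad
\frac{V_e(\Omega+s)}{\eps}=-c_*e^{-\pi s}+O(e^{-2\pi s})+o(1)\quad(s\ge0).
\end{equation}
The $o(1)$ term tends to zero as $m\to\infty$, uniformly in $\cP$, $h$ and bounded $s$.

\subsection{The exact order of the bias}
\begin{theorem}[Sieve bias]
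\label{thm:bias}
\textup{(a)} For every set $\cP$ of $m$ real powers and every $f\in\cS(\cP)$,
$\cE_L(f)\gtrsim r_m$.
\textup{(b)} If $\cP$ is regular, then
\[
\cE_L(\Ls)\asymp\cE_\eta(\Ls)\asymp m^{-(d+\nu)}(\log m)^{(d+\nu)/2-2}.
\]
\end{theorem}
\begin{proof}
(a) We may assume that $\cE_L(f)\le\eps^2$. By \eqref{eq:loss} and \eqref{eq:normal},
$\delta^2=\int\rho(e_0)w\lesssim\cE_L(f)$, so Lemma~\ref{lem:cutoff} applies. For a large
fixed $s$, \eqref{eq:profile} gives $\eps\lesssim|V_{e_0}(\Omega+s)|\lesssim\delta$.

(b) Let $T=\sigma(\Ls)-\eta$ and $J=\E\{T(\Ls-\Lambda)\}$. Convexity gives
$\cE_L(\Ls)\le J$, and $0<\sigma'\le\frac14$ gives $4\E T^2\le J$. The first-order condition
says that $\E(Tf)=0$ for every integrable $f\in\cS(\cP)$.

Let $\tau_c$ be the density of the image of the signed measure $T\,dP_{\bx}$ under $u_c$.
Then $|\tau_c|\lesssim w$, and $\|\tau_c\|_*^2\lesssim\E T^2$ by Jensen's inequality. Also
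$\widehat\tau_c$ vanishes on $\cP\cap I$. Apply Lemma~\ref{lem:upper} with
$\lceil m/2\rceil$ points, which changes $\eps$ only by a bounded factor. With
\eqref{eq:llr} we obtain
\begin{equation}
\label{eq:J}
J=-\E(T\Lambda)=A\int F(\tau_1-\tau_0)\lesssim\eps\{(\E T^2)^{1/2}+\eps^2\}.
\end{equation}
Since $\E T^2\le J/4$, it follows that $J\lesssim\eps^2$. This gives both upper bounds. By
(a), $J\ge\cE_L(\Ls)\gtrsim\eps^2$, and then \eqref{eq:J} forces $\E T^2\gtrsim\eps^2$.
\end{proof}

An $L^2$ bound cannot recover this rate. For every $\cP$ and $f\in\cS(\cP)$,
\[
\E(f-\Lambda)^2\gtrsim m^{-(d+\nu)/2}(\log m)^{-2}.
\]
To see this, use \eqref{eq:normal} with $\varrho(t)=t^2$; if the left side is finite, the
exponents of $h_0$ lie in $(-a/2,b/2)$. In the proof of Lemma~\ref{lem:cutoff} take
$\zeta=\exp\{2\pi i(p-p_0/2)/A\}$ and $\Phi=B$. On the inner strip
$|1-\Phi|\lesssim m|\zeta|=e^{2\pi(\Omega'-\omega)/A}$, where $\Omega'=(A/2\pi)\log m$. The
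Cauchy--Schwarz inequality replaces \eqref{eq:holder}, so the outer strip is not needed. The
argument for (a) then gives $(\int e_0^2w)^{1/2}\gtrsim e^{-\pi\Omega'}/\Omega'$.

\subsection{The misclassification floor}
By \eqref{eq:llr}, $\Lambda$ has the sign of the quadratic polynomial
\[
Q=\kappa(\nu+D_0^2)-(\nu+D_1^2).
\]
If $1\in\cP$ then $Q\in\cS(\cP)$, so the sieve contains a Bayes classifier. Moreover, an
error in the score need not cause an error in the sign \citep[Cor.~7]{zab2026}. A lower bound
on $\cE_R(\Ls)$ must therefore show that the two link errors fail to cancel \emph{on the Bayes
boundary}.

\begin{theorem}[Error rate]
\label{thm:class}
Let $\cP$ be regular.
\textup{(a)} If $\kappa\ne1$ and $Q$ takes both signs, then $\cE_R(\Ls)\gtrsim r_m$.
\textup{(b)} If $\kappa\Sigma_0^{-1}-\Sigma_1^{-1}$ is invertible, $\nabla Q\ne0$ on $\{Q=0\}$
and $Q(\bmu_0)Q(\bmu_1)\ne0$, then $\cE_R(\Ls)\lesssim r_m\log^2m$.
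\end{theorem}

The hypotheses of (a) hold, for instance, whenever the priors are equal and
$|\Sigma_0|\ne|\Sigma_1|$.

\begin{proof}
Write $\Ls$ as in \eqref{eq:normal} with $\varrho=\rho$. By Theorem~\ref{thm:bias},
\eqref{eq:profile} holds for $e_0$ and $e_1$. For $|\im z|<\pi$, Fourier inversion gives
$e_c(z)G(z)=\frac1{2\pi}\int V_{e_c}(\xi)e^{i\xi z}\,d\xi$. Hence, for $u$ in a fixed bounded
interval and $0<t\le1$,
\begin{equation}
\label{eq:local}
|e_c(u)|\lesssim\eps\Omega,\qquad|e_c'(u)|\lesssim\eps\Omega^2,\qquad
|e_c(u-it)|\lesssim\eps e^{\Omega t}/t .
\end{equation}

(a) \emph{A piece of the boundary.} Exchanging the classes if necessary, assume that
$\kappa>1$. The boundary is then $u_1=\chi(u_0)$, where $\chi(u)=\log(\kappa e^u+\kappa-1)$ and
$0<\chi'<1$. On a segment joining points where its signs differ, $Q$ has a simple zero. So
$\{Q=0\}$ contains a connected piece of hypersurface that avoids the centres and on which
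$\nabla Q\ne0$. If $\nabla D_0^2$ and $\nabla D_1^2$ were parallel throughout this piece, both
radii would be constant on it. Then \eqref{eq:polar} would be constant on an open subset of the
sphere, which is impossible. Thus $(u_0,u_1)$ is a submersion at some boundary point. Its law
dominates a multiple of Lebesgue measure near a point $(u^\circ,\chi(u^\circ))$.

Take a small interval $[u_-,u_+]$ centred at $u^\circ$, and let $\mathbb D$ be the lower
half-disc with this diameter. We choose it so small that
$c't\le-\im\chi(u-it)\le(1-c')t$ on $\mathbb D$. Put $E(z)=e_0(z)-e_1(\chi(z))$.

\emph{No cancellation.} We claim that
\begin{equation}
\label{eq:nocancel}
\int_{u_-}^{u_+}|E(u)|\,du\gtrsim\eps .
\end{equation}
Suppose instead that the integral is $o(\eps)$ along a sequence of regular sets with
$m\to\infty$. By \eqref{eq:profile}, the functions $v_m(s)=V_{e_0}(\Omega+s)/\eps$ are bounded
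by $C\min(1,e^{-\pi s})$. Along a subsequence they have a weak-$*$ limit $v$, and $v\ne0$ by
the second part of \eqref{eq:profile}. For $-\pi<\im z<0$,
\[
\frac{e_0(z)G(z)e^{-i\Omega z}}{\eps}=\frac1{2\pi}\int v_m(s)e^{isz}\,ds
\longrightarrow\frac1{2\pi}\int v(s)e^{isz}\,ds .
\]
The limit is analytic and not identically zero, so it is non-zero at some interior point $z_0$
of $\mathbb D$. On the other hand, \eqref{eq:local} and the choice of $\mathbb D$ give
$|e_1(\chi(z))e^{-i\Omega z}|/\eps\lesssim e^{-c'\Omega t}/t$ at $z=u-it$. Therefore
\[
U_m(z)=(z-u_-)(z-u_+)E(z)e^{-i\Omega z}/\eps
\]
has a non-zero limit at $z_0$. On the circular arc, $|z-u_-||z-u_+|=(u_+-u_-)t$, so
$|U_m|\le C$ there by \eqref{eq:local}. The harmonic measure of $\mathbb D$ at $z_0$ has a
bounded density on the diameter and gives it a mass $\varpi>0$. Subharmonicity of $\log|U_m|$
and Jensen's inequality yield
\[
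|U_m(z_0)|\lesssim\Bigl(\eps^{-1}\int_{u_-}^{u_+}|E|\Bigr)^{\varpi}\longrightarrow0 .
\]
This contradiction proves \eqref{eq:nocancel}.

\emph{From the boundary to the risk.} Fix $u_0\in[u_-,u_+]$ and vary $u_1$ near $\chi(u_0)$. At
$\chi(u_0)$ the function $\Lambda$ crosses zero with slope bounded away from zero, while $\Ls$
equals $AE(u_0)$. By \eqref{eq:local}, $\Ls$ has bounded slope and $\sup|E|\to0$. So the two
scores have opposite signs on an interval of length $c'|E(u_0)|$ adjacent to $\chi(u_0)$. Since
$|2\eta-1|\asymp|\Lambda|$, we get $\cE_R(\Ls)\gtrsim\int_{u_-}^{u_+}E^2\gtrsim\eps^2$.

(b) We have $\cE_R(\Ls)\lesssim\E[|\Lambda|\mathbf 1\{|\Lambda|\le|\Ls-\Lambda|\}]$, and we
split this expectation over three regions.

Near the centres $|\Lambda|\ge c'$, so the contribution is $O\{\E\rho(\Ls-\Lambda)\}=O(\eps^2)$.

In the coordinates \eqref{eq:polar}, $\Lambda$ converges as $s\to\infty$ to
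$A\log(\kappa/\theta^{\T}W\theta)$ in $C^1$ on the sphere. Zero is a regular value of this limit
because $\kappa$ is not an eigenvalue of $W$. The same holds with the classes exchanged. Hence
$\Prob(|\Lambda|\le t\mid u_c)\lesssim t$ for all large $u_c$. The complement of a large ball
therefore contributes $O[\sum_c\E\min\{e_c(u_c)^2,1\}]=O(\eps^2)$.

On the remaining compact region, $|\Ls-\Lambda|\lesssim\eps\Omega$ by \eqref{eq:local}, and the
part where $|\Lambda|\le t$ has probability $O(t)$. This region contributes $O(\eps^2\Omega^2)$.
\end{proof}

\section{Finite samples and the dip}
\label{sec:finite}

\subsection{What the sieve can do without the tails}
\begin{lemma}[Approximation on a window]
\label{lem:window}
Let $\cP\subset[-\bar p,\bar p]$, $X\ge1$ and $m/X\ge\max(7X,10,10\bar p)$. Then some
$h\in\cH(\cP)$ satisfies $\sup_{|u|\le X}|h-F|\lesssim e^{-X/2}$.
\end{lemma}
\begin{proof}
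By the Hahn--Banach theorem it suffices to bound $|\int F\,d\tau|$ for measures $\tau$ on
$[-X,X]$ of total variation $1$ that annihilate $\cH(\cP)$. The function $\widehat\tau$ is
entire, vanishes on $\cP$, and satisfies $|\widehat\tau(p)|\le e^{X|\re p|}$. Let $S=m/X$ and
apply the maximum principle to $\widehat\tau(p)/\prod_{p'\in\cP}(p-p')$ on $|p|\le S$. For
$|p|\le S/10$ this gives $|\widehat\tau(p)|\le e^m(2/9)^m\le e^{-m/2}$. Now use
\eqref{eq:mellin} with $\alpha=\frac12$, splitting at $|\omega|=S/20$. We obtain
$|\int F\,d\tau|\lesssim e^{-m/2}+e^{X/2-\pi S/20}\lesssim e^{-X/2}$.
\end{proof}

\begin{proposition}[Best posterior error]
\label{prop:best}
For every set $\cP$ of $m$ real powers, $\inf_{f\in\cS(\cP)}\cE_\eta(f)\ge e^{-C\sqrt m}$. If
$\cP\subset[-\bar p,\bar p]$, the infimum is at most $e^{-\sqrt m/C}$.
\end{proposition}
\begin{proof}
For the upper bound, replace $F$ in \eqref{eq:llr} by the function of Lemma~\ref{lem:window}
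with $X=\sqrt{m/7}$, and use $\Prob(|u_c|>X)\lesssim e^{-\min(a,b)X}$.

For the lower bound, \eqref{eq:loss} and \eqref{eq:normal} provide $e_0=h_0-F$ with
$\int\min(e_0^2,1)w\lesssim\cE_\eta(f)$. Let $\ell=m^{-1/2}$. Let $\sum_{j=0}^{m+2}\theta_jz^j$ be
a real multiple of $(z-1)^2\prod_{p\in\cP}(z-e^{p\ell})$ with $\sum_j|\theta_j|=1$. All roots are
positive, so the coefficients alternate in sign and $|\sum_j(-1)^j\theta_j|=1$. The associated
difference operator annihilates $\cH(\cP)$ and the affine functions. Hence
\[
\Gamma(u):=\sum_j\theta_jF(u+j\ell)=-\sum_j\theta_je_0(u+j\ell).
\]
The shifts are at most $3\sqrt m$, and $|F(u)-\max(u,0)|\le e^{-|u|}$. Thus
$\int_{|u|>20\sqrt m}|\Gamma|\le2e^{-17\sqrt m}$. The Fourier transform of $F''$ is
$\pi\xi/\sinh\pi\xi$, so that of $\Gamma$ has modulus $\pi/(\xi\sinh\pi\xi)$ at $\xi=\pi/\ell$. It
follows that
\[
\int_{|u|\le20\sqrt m}|\Gamma|\gtrsim m^{-1/2}e^{-\pi^2\sqrt m}.
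\]
On this range $|\Gamma|\lesssim\sqrt m$, and so
$|\Gamma(u)|\lesssim\sqrt m\sum_j\min\{|e_0(u+j\ell)|,1\}$. By the Cauchy--Schwarz inequality the
last integral is at most $e^{C\sqrt m}\cE_\eta(f)^{1/2}$.
\end{proof}

\subsection{The plug-in estimator}
Assume now that $\nu>4$ and $\cP\subset(0,\bar p]$ for a fixed $\bar p<\nu/2$. Such a set is
regular for $I=[0,\bar p]$. This covers the working powers $\{\frac12,1,\frac32\}$ of
\citet{zab2026}, extended by powers decreasing to $0$.

From $n$ independent observations $(\bx_i,y_i)$, estimate $\gamma=(\bmu_c,\Sigma_c)_{c=0,1}$ by
$\widehat\gamma$, using the class means and $(\nu-2)/\nu$ times the class covariances. The scalar
factor does not change the span of the powers, so the method does not use $\nu$. Form the sieve
from the estimated radii. Let $\Lh_n$ be any measurably chosen element whose empirical logistic
risk $L_n$ is within $1/n$ of the infimum. This includes the maximum likelihood estimator whenever
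it exists. Put $\Lh_n=0$ if a class covariance is undefined or singular.

We use the following theorem of \citet{km1997}. A Pfaffian chain of length $q$ is a list of $q$
smooth functions on a Euclidean space in which each partial derivative of the $j$th function is a
polynomial in the coordinates and the first $j$ functions. Let $g(v,\theta)$, $\theta\in\reals^l$,
be a polynomial in $(v,\theta)$ and in such a chain, with all degrees bounded by a constant. Then
the sets $\{v:g(v,\theta)>0\}$ have VC dimension $O(l^2q^2)$.

\begin{theorem}[Two ranges of the learning curve]
\label{thm:finite}
\textup{(a)} If $n\le e^{\sqrt m/8}$, then $\E\,\cE_\eta(\Lh_n)\lesssim m^2/\sqrt n$.
\textup{(b)} At fixed $\cP$, as $n\to\infty$, $\E\,\cE_\eta(\Lh_n)\to\cE_\eta(\Ls)$ and
$\E\,\cE_R(\Lh_n)\to\cE_R(\Ls)$.
\end{theorem}
\begin{proof}
(a) We may assume that $n$ is large.

\emph{A comparator.} Let $X=3\log n$. Outside an event of probability $O(1/n)$, the following hold:
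both classes have at least $c'n$ points; $\widehat\gamma$ lies in a fixed small neighbourhood of
$\gamma$; $\max_i\|\bx_i\|\le n$; and $\min_{i,c}\|\bx_i-\widehat\bmu_c\|\ge1/n$. The first three
follow from the Chebyshev and Markov inequalities, since fourth moments are finite. For the last,
condition on the labels and the other observations. Then $\bx_i-\widehat\bmu_c$ has a bounded
density, and a union bound gives $O(n^{1-d})$.

On this event every estimated log-radius $\widehat u_c(\bx_i)$ lies in $[-X,X]$. Moreover, uniformly
in $\bx$,
\[
|F(\widehat u_c)-F(u_c)|=\Bigl|\log\frac{\nu+\widehat D_c^2}{\nu+D_c^2}\Bigr|
\lesssim\|\widehat\gamma-\gamma\| .
\]
Since $m\ge64\log^2n\ge7X^2$, Lemma~\ref{lem:window} supplies a function $h$. The score
$A\{h(\widehat u_0)-h(\widehat u_1)+\log\kappa\}$ belongs to the estimated sieve, and at every
$\bx_i$ it is within $O(n^{-3/2}+\|\widehat\gamma-\gamma\|)$ of $\Lambda$. The logistic loss is
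$1$-Lipschitz, so
\begin{equation}
\label{eq:comp}
L_n(\Lh_n)-L_n(\Lambda)\le C(n^{-1}+\|\widehat\gamma-\gamma\|).
\end{equation}

\emph{A basic inequality.} We use the averaged-likelihood device \citep[Ch.~4]{geer2000}. Let
$q_f=\sigma(f)^y\{1-\sigma(f)\}^{1-y}$ and $g_f=\log\{(q_f+q_\Lambda)/(2q_\Lambda)\}$. Write $P_n$ and
$P$ for empirical and population means. Concavity gives
$P_ng_f\ge-\frac12\{L_n(f)-L_n(\Lambda)\}$, and Pinsker's inequality gives
$-Pg_f\ge\frac12\cE_\eta(f)$. Therefore
\begin{equation}
\label{eq:basic}
\cE_\eta(\Lh_n)\le2\sup_f|(P_n-P)g_f|+L_n(\Lh_n)-L_n(\Lambda),
\end{equation}
where $f$ ranges over all scores
$\beta_0+\sum_{c}\sum_{p\in\cP}\beta_{cp}\|W_c\bx-\bm v_c\|^{2p}$, with arbitrary coefficients,
$d\times d$ matrices $W_c$ and vectors $\bm v_c$.

\emph{The supremum.} Suppose the sets $\{(\bx,t):f(\bx)>t\}$ shatter a finite set. After a small
increase of the thresholds $t$, all the finitely many inequalities involved are strict. They persist
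when each squared norm is replaced by $N_c=\|W_c\bx-\bm v_c\|^2+\delta$, for a small $\delta>0$. The
functions $1/N_c$ and $N_c^p$ form a Pfaffian chain of length $2m+2$ and bounded degree, and there are
$O(m)$ parameters. So the scores have VC-subgraph dimension $O(m^4)$. Because $q_\Lambda$ is bounded
below, $g_f$ is a uniformly bounded and uniformly Lipschitz function of $\sigma(f)$. The entropy bound
for VC classes and the maximal inequality \citep[Thms.~2.6.7 and 2.14.1]{vw1996} give
$\E\sup_f|(P_n-P)g_f|\lesssim m^2/\sqrt n$.

Finally, $\|\widehat\gamma-\gamma\|$ has expectation $O(n^{-1/2})$ on the good event, and
$\cE_\eta\le1$ off it. Now \eqref{eq:comp} and \eqref{eq:basic} prove (a).

(b) The features are integrable, and they are linearly independent by Lemma~\ref{lem:sep}. So $\Ls$
has a unique coefficient vector $\bm\beta^\star$. Near $(\bm\beta^\star,\gamma)$ the loss is continuous
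in the parameters and dominated by $C_{\cP}(1+\|\bx\|)^{2\bar p}$, which is integrable. The uniform law
of large numbers therefore applies there \citep[Lemma~2.4]{newey1994}. Since $\widehat\gamma$ is
consistent, the empirical risk on any small sphere around $\bm\beta^\star$ exceeds its value at the
centre by a fixed amount, with probability tending to one. By convexity the same holds outside the
sphere. Thus the fitted coefficients converge to $\bm\beta^\star$, and $\Lh_n(\bx)\to\Ls(\bx)$, in
probability.

The score $\Ls$ is analytic on the connected set $\reals^d\setminus\{\bmu_0,\bmu_1\}$. By
Theorem~\ref{thm:bias} it is not identically zero for large $m$, so its zero set is null. Bounded
convergence gives both limits.
\end{proof}

\begin{corollary}[The dip]
\label{cor:dip}
In the setting of Theorem~\ref{thm:finite}, let $n_m=\lfloor e^{\sqrt m/8}\rfloor$. Then
\[
\E\,\cE_\eta(\Lh_{n_m})\lesssim m^2e^{-\sqrt m/16},\qquad\text{whereas}\qquad
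\lim_{n\to\infty}\E\,\cE_\eta(\Lh_n)\asymp r_m .
\]
If also $\kappa\ne1$ and $Q$ takes both signs, then
\[
\E\,\cE_R(\Lh_{n_m})\lesssim m\,e^{-\sqrt m/32},\qquad\text{whereas}\qquad
\lim_{n\to\infty}\E\,\cE_R(\Lh_n)\gtrsim r_m .
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:bias}, \ref{thm:class} and~\ref{thm:finite} with
$\cE_R\le2\cE_\eta^{1/2}$.
\end{proof}

\section{Discussion and limitations}

\paragraph{Reading the iterated limit.} The usual analysis of a sieve estimator adds an estimation
error to the bias of the population fit. For fractional powers under Student-$t$ tails,
Corollary~\ref{cor:dip} shows that the bias term alone can exceed the actual error by a
super-polynomial factor. The population fit gives up accuracy in the bulk of the distribution to
control the loss at radii that a sample of size $n_m$ is unlikely to contain.

\paragraph{Scope.}
\emph{(i) Proportional scatter.} The lower bounds rest on Lemma~\ref{lem:sep}, and we do not claim them
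when $\Sigma_1$ is a multiple of $\Sigma_0$. That case includes the rate simulation of \citet{zab2026}.
The upper bounds in Theorem~\ref{thm:bias}(b) do not use the assumption.
\emph{(ii) Remaining gaps.} A factor $\log^2m$ separates the two bounds of Theorem~\ref{thm:class}. The
constants multiplying $\sqrt m$ are not optimized, and the lower bound of Proposition~\ref{prop:best}
concerns the true radii.
\emph{(iii) Asymptotics in $m$.} We report no experiments, and the results do not assert a dip for a
three-power basis.
\emph{(iv) Regularization.} Theorem~\ref{thm:finite} concerns the unpenalized fit, which is also the
object of the earlier asymptotic theory. It does not cover a fixed ridge penalty.

\section{Conclusion}

For Student-$t$ classes with non-proportional scatter, logistic regression on $m$ fractional powers of
the radii has population bias of exact order $m^{-(d+\nu)}(\log m)^{(d+\nu)/2-2}$, and no selection of
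powers improves its logistic risk beyond this order. Dimension and tail index enter only through their
sum, because they govern the two tails of the log-radius. The same estimator is root-exponentially
accurate at a finite sample size. The number of powers needed for accuracy $\delta$ is thus polynomial
in $1/\delta$ with unlimited data, and at most of order $\log^2(1/\delta)$ with the right finite amount.

\end{document}
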